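\documentclass{article}
\usepackage[margin=.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{summarybox}{colback=blue!6,colframe=blue!35!black,boxrule=1pt,arc=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Rpw}{\widetilde R_{\mathrm{pw}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{The Global Spectral Dynamics and Measurement Geometry of Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
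\maketitle

\begin{abstract}
Muon takes steps with a flat spectrum. We study when the interpolant it selects is also flat. Beneventano, Abdelmoneum and Poggio modeled this question by a projected polar flow on $\{W:XW=Y\}$. They proved a local flattening criterion for constant rank and simple singular values, and asked which measurement geometries satisfy it throughout training. We remove both hypotheses and describe every trajectory for all time. The matrix $(W^\top W)^{1/2}$ obeys a closed equation and loses its excess rank in finite time. It then stays between two time shifts of an explicit curve, and $W$ converges to the nuclear-norm minimizer. Apart from trivial cases, every trajectory flattens throughout if and only if $\ker X$ is a line and $Y^\top(XX^\top)^{-1}Y$ is a positive multiple of the identity. Among all sensing operators, the flow contracts singular values exactly when the measurement space is closed under $S\mapsto SS^\top S$, and for those operators Muon selects the same interpolant as gradient descent. For Gaussian sensing we prove a flat-spectrum bias of Muon itself, with discrete steps and momentum. From zero initialization and $o(n^2)$ measurements of an $n\times n$ matrix, it fits any target with effective rank $(1-o(1))n$, against $(64/(9\pi^2)+o(1))n$ for gradient descent.
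\end{abstract}

\section{Introduction}

Muon~\cite{jordan} moves a weight matrix along the polar factor of its gradient or momentum. For a compact SVD $G=U\Sigma V^\top$, this factor is
\[
P(G)=UV^\top .
\]
All nonzero singular values of one step are equal. A sum of such steps can have any spectrum, so flat steps do not by themselves imply flat weights.

Underdetermined regression isolates the issue, because the data leave the spectrum of the solution partly free. Beneventano, Abdelmoneum and Poggio~\cite{bap} study the flow $\dot W=-P_\perp P(W)$ on $\cM=\{W:XW=Y\}$, where $P_\perp$ projects onto $\ker X$. Their main theorem applies on intervals where the rank is a constant $r\ge3$ and the singular values are simple. It gives
\[
\dot\sigma_i=-\alpha_i,\qquad \alpha_i=|P_\perp u_i|^2,
\]
and shows that the normalized spectrum flattens when a weighted sum $\sum_i\alpha_iq_i$ is nonpositive. The rates depend on the moving singular vectors $u_i$, so these identities do not determine the trajectory, its limit, or the sign of the sum. The first open problem of~\cite{bap} asks for the admissible rates and for the geometries that keep the sum nonpositive. The second asks for a global link between the projected dynamics and Muon.

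Our starting point is that the singular vectors can be eliminated. For $H=(W^\top W)^{1/2}$ invertible,
\[
\dot H=-I+H^{-1}\,Y^\top(XX^\top)^{-1}Y\,H^{-1}.
\]

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,topsep=2pt,itemsep=2pt,parsep=0pt]
\item \textbf{Global spectral dynamics.} Theorem~\ref{thm:global} holds for every initial interpolant and all time. It identifies the limit, bounds the times at which the rank drops, encloses the trajectory in closed form, and gives exact decay rates.
\item \textbf{The flattening geometries.} Theorem~\ref{thm:flat} answers the first open problem. It describes the admissible rates and lists the geometries that flatten from every start, or from every start near the limit.
\item \textbf{The largest class of contracting operators.} Theorem~\ref{thm:class} determines exactly how far the contraction results of~\cite{bap} extend beyond $XW=Y$.
\item \textbf{Flat-spectrum selection by Muon.} In~\cite{bap} the flat spectrum is the minimizer of a potential, with no claim that it is reached. Theorem~\ref{thm:gauss} shows that Muon reaches it asymptotically under Gaussian measurements.
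\end{itemize}

\begin{summarybox}
\textbf{Takeaway.} Whether Muon prefers flat interpolants depends on the measurements. For $XW=Y$ it selects what gradient descent selects. For Gaussian sensing with few measurements it selects an almost flat matrix. In both cases the projected polar flow minimizes the nuclear norm.
\end{summarybox}

\section{Related Work}

\paragraph{The projected polar flow.}
The flow, the shape functional, the sign criterion and the monotonicity of the $q_i$ come from~\cite{bap}. We know of no later strengthening of their theorem. The Euler step of the flow is the projected subgradient method for the nuclear norm~\cite[\S5.2]{rfp}. Existence and qualitative convergence therefore follow from classical results~\cite{brezis,bruck}, and we claim no novelty for them. The linear-fractional substitution used for Theorem~\ref{thm:global}(iv) is the standard way to solve a matrix Riccati equation~\cite{reid}. Our equation is not of Riccati type, but we show that it follows one with bounded delay.

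\paragraph{Implicit bias of steepest descent.}
For the square loss, steepest descent in a general norm need not find the interpolant of least norm~\cite{glss}. For one linear observation $Wx=y$, Qu, Huang and Horvath~\cite{qu} prove that momentum-free Muon started at zero converges to $yx^\top/|x|^2$. Corollary~\ref{cor:gd} extends the invariance behind their result. In separable classification Muon maximizes the spectral-norm margin~\cite{fan}. Braun, Hashimoto and Imaizumi~\cite{braun} identify the limiting direction of spectral descent in a classification model with random rank-one features, and its memorizing component is flat. That is the closest result to Theorem~\ref{thm:gauss} that we know. Our proof borrows the comparison of progress with path length from margin analyses~\cite{glss,fan}. It also uses Gordon's form of Dvoretzky's theorem~\cite{gordon}, a familiar tool for minimum-norm interpolation~\cite{koehler,lecue}.

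\paragraph{Muon dynamics in other models.}
Uniform growth of singular values appears in matrix factorization~\cite{ma,kang,rhee}. Shen et al.~\cite{shen} study a factorized population sensing loss on an invariant manifold, and Liu et al.~\cite{liu} prove well-posedness and convergence for smoothed polar flows. These works do not treat selection from an affine set of interpolants.

\paragraph{Contractive projections.}
Complex operator spaces closed under $S\mapsto SS^*S$ are the $J^*$-algebras of Harris~\cite{harris}, and their connection with contractive projections is classical~\cite{af,fr}. The equivalence of (a)--(c) in Theorem~\ref{thm:class} is an elementary real instance of that theory, which we prove for completeness. The equivalence with the dynamical conditions is what we add.

\paragraph{Summary of distinction.}
We replace the local identities of~\cite{bap} with a global description and with necessary and sufficient conditions on the data. We also prove a selection theorem for the discrete optimizer in regression. Appendix~\ref{app:scope} compares the statements.

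\section{Setup}

\paragraph{Matrix regression and the polar map.}
Let $W\in\R^{m\times n}$, let $\cA:\R^{m\times n}\to\R^d$ be linear, and put $L(W)=\frac12|\cA W-y|^2$ for $y\in\range\cA$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, $\dagger$ for the pseudoinverse and $\preceq$ for the semidefinite order. We set $P(0)=0$. \emph{Literal Muon}, with step $\eta>0$ and momentum $\beta\in[0,1)$, is
\begin{equation}\label{eq:muon}
M_t=\beta M_{t-1}+\nabla L(W_t),\qquad W_{t+1}=W_t-\eta P(M_t),\qquad M_{-1}=0 .
\end{equation}
The \emph{measurement space} is $\cS=\range\cA^*$. Let $E$ be the orthogonal projector onto $\cS$, and let $\Pi=I-E$.

\paragraph{The interpolation manifold.}
Put $\cM=\{W:\cA W=y\}$. The main case is $XW=Y$, where $X\in\R^{p\times m}$ has rank $p<m$. Then $\Pi W=P_\perp W$ with $P_\perp=I-X^\dagger X$. In this case we write
\[
k=m-p,\quad s=\rank Y,\quad A=X^\dagger Y,\quad B=P_\perp W,\quad D=(A^\top A)^{1/2},\quad H=(W^\top W)^{1/2}.
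\]
Thus $D^2=Y^\top(XX^\top)^{-1}Y$, and on $\cM$ we have $W=A+B$ and $H^2=D^2+B^\top B$. The eigenvalues of $D$ are $a_1\ge\dots\ge a_n\ge0$, and those of $H$ are $\sigma_1\ge\dots\ge\sigma_n\ge0$. For a compact SVD $W=\sum_{i\le r}\sigma_iu_iv_i^\top$, the rates are the diagonal entries of one matrix:
\[
\Gamma:=P(W)^\top P_\perp P(W)=H^\dagger(H^2-D^2)H^\dagger,\qquad 0\preceq\Gamma\preceq I,\qquad \alpha_i=v_i^\top\Gamma v_i=|P_\perp u_i|^2 .
\]

\paragraph{The projected polar flow.}
We absorb the step size of~\cite{bap} into time. Recall from~\cite{watson} that
\begin{equation}\label{eq:watson}
\partial\|W\|_*=\{P(W)+K:\ W^\top K=0,\ KW^\top=0,\ \|K\|_\op\le1\}.
\end{equation}
At a matrix of full rank this set is $\{P(W)\}$.

\begin{proposition}[Well-posedness]\label{prop:flow}
For each $W_0\in\cM$, the inclusion $\dot W\in-\Pi\,\partial\|W\|_*$ has a unique locally absolutely continuous solution on $[0,\infty)$. It converges to a minimizer of $\|\cdot\|_*$ on $\cM$. For $XW=Y$ it is also the unique such solution of
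\begin{equation}\label{eq:flow}
\dot W=-P_\perp P(W),\qquad\text{equivalently}\qquad \dot B=-BH^\dagger,
\end{equation}
and \eqref{eq:flow} holds for the right derivative at every time.
\end{proposition}

\begin{proof}
For a finite convex function $f$ on a Euclidean space, $\dot x\in-\partial f(x)$ has a unique global solution from each point, and its right derivative is always minus the subgradient of least norm~\cite[Thm.~3.1]{brezis}. The solution converges to a minimizer if one exists~\cite{bruck}. Apply this to $\|\cdot\|_*$ on $\cM$. For $K$ as in \eqref{eq:watson}, the rows of $P_\perp K$ are orthogonal to those of $P_\perp P(W)$. Hence $P_\perp P(W)$ is the subgradient of least norm. Conversely, every solution of \eqref{eq:flow} solves the inclusion.
\end{proof}

\paragraph{The pairwise spectral functional.}
Let $\rho=\|W\|_F$ and let indices run up to $r=\rank W$. Following~\cite{bap}, define
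\[
\Rpw=-\sum_{i\ne j}\log\frac{\sigma_i+\sigma_j}{\rho},\qquad
q_i=\sum_{j\ne i}\frac{\rho}{\sigma_i+\sigma_j}-\binom r2\frac{\sigma_i}{\rho},\qquad
\Psi(W)=\sum_i\alpha_iq_i .
\]
The spectrum is \emph{flat} if $\sigma_1=\dots=\sigma_r$. We have $\Psi=\tr(\Gamma\mathcal Q)$, where
\[
\mathcal Q=\sum_iq_iv_iv_i^\top=\rho\sum_j(H+\sigma_jI)^{-1}HH^\dagger-\frac\rho2H^\dagger-\binom r2\frac H\rho .
\]
So $\mathcal Q$ and $\Psi$ do not depend on the choice of SVD, and they are continuous on matrices of fixed rank.

\begin{definition}
A trajectory \emph{flattens throughout} if $\Psi(W(t))\le0$ for all $t\ge0$.
\end{definition}

\section{Theoretical Results}

Theorems~\ref{thm:global} and~\ref{thm:flat} concern the model of~\cite{bap}. Theorem~\ref{thm:class} treats the same flow for arbitrary measurements. Theorem~\ref{thm:gauss} concerns literal Muon. Complete proofs are in Appendix~\ref{app:proofs}.

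\subsection{Global Spectral Dynamics on the Interpolation Manifold}

\noindent\textit{[Flow: projected polar flow \eqref{eq:flow}. No hypothesis on rank, gaps or alignment.]}

\begin{theorem}[Global Dynamics of the Projected Polar Flow]\label{thm:global}
Let $XW_0=Y$ and let $W(t)$ solve \eqref{eq:flow}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Closed dynamics.} At every $t\ge0$, in the sense of right derivatives,
\begin{equation}\label{eq:closed}
\dot H=-\Gamma=-H^\dagger(H^2-D^2)H^\dagger\preceq0 .
\end{equation}
For a suitable SVD at time $t$ we have $\dot\sigma_i=-\alpha_i$ for $i\le r$. Moreover $\frac d{dt}\Rpw=2\Psi/\rho$ whenever $W\ne0$.

\item \textbf{Limit.} $W(t)$ tends to $A$, the unique nuclear-norm minimizer on $\cM$. The distance $b(t)=\|W(t)-A\|_\op$ is nonincreasing, and if $Y\neq0$ then
\[
b(t)\le b(0)\,e^{-(t-b(0))/a_1}.
\]
If $Dv=av$ with $a>0$, then $|B(t)v|\ge e^{-t/a}|B_0v|$, and $B_0v=0$ implies $B(t)v\equiv0$.

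\item \textbf{Finite-time rank collapse.} For $i>s$, the value $\sigma_i$ first vanishes at a finite time $T_i$ and stays zero. These times satisfy
\[
\sum_{i>s}T_i\le\|W_0\|_*-\|A\|_* .
\]
The flow reaches $A$ in finite time if and only if $B_0D=0$, and in that case equality holds.

\item \textbf{Closed-form envelope.} After the collapse $\ker W=\ker D$. Restart time there and restrict all matrices to $\range D$, so that $D\succ0$ (assuming $Y\ne0$). Define
\[
Z_0=I-2D^{1/2}(H_0+D)^{-1}D^{1/2},\qquad
\widehat H(t)=2D^{1/2}\bigl(I-e^{-tD^{-1}}Z_0e^{-tD^{-1}}\bigr)^{-1}D^{1/2}-D .
\]
With the dimension-free delay $\ell_*=\|W_0\|_\op\log\|W_0D^{-1}\|_\op$, we have for all $t\ge0$
\begin{equation}\label{eq:envelope}
\widehat H(t)\preceq H(t)\preceq\widehat H\bigl(\max\{t-\ell_*,0\}\bigr).
\end{equation}
If $\rank B_0\le1$, then $H(t)=\widehat H(\tau)$ exactly, where $\tau\ge0$ solves $t=\tau+\tr H_0-\tr\widehat H(\tau)$.

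\item \textbf{Exact rates.} If $a_i>0$ is a simple eigenvalue of $D$ with eigenvector $v$, then $e^{2t/a_i}(\sigma_i(t)-a_i)$ has a finite limit. The limit is positive if and only if $B_0v\ne0$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
Part (i) contains the three dynamical statements of \cite[Thm.~1]{bap} without their hypotheses. The lower bound in (ii) shows that the exponent $1/a_1$ cannot be improved. By Weyl's monotonicity principle, \eqref{eq:envelope} bounds each singular value on both sides by explicit functions of the initial data. It does not require $H_0$ and $D$ to commute.

\begin{proof}[Proof sketch. Full proof in Appendix~\ref{app:global}]
Differentiating $H^2=D^2+B^\top B$ gives a Sylvester equation for $\dot H$ whose solution is $-\Gamma$. The variable $Z=I-2D^{1/2}(H+D)^{-1}D^{1/2}$ then satisfies two linear differential inequalities. Their clocks differ by $\int\|\Gamma\|_\op\,dt$, which is at most $\ell_*$.
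\end{proof}

\subsection{Which Measurement Geometries Flatten}

\noindent\textit{[Flow: projected polar flow \eqref{eq:flow}.]}

The largest rank on $\cM$ is $\min(n,s+k)$. If it equals one, then $\Psi\equiv0$. We exclude this trivial case in (ii) and (iii).

\begin{theorem}[Classification of Flattening Geometries]\label{thm:flat}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Admissible profiles.} Fix $X$ and $\sigma_1\ge\dots\ge\sigma_r>0$ with $r\le\min(m,n)$. As the singular frames vary, with $Y=XW$, the profile $\alpha$ ranges exactly over
\[
\Bigl\{\alpha\in[0,1]^r:\ r-p\le\textstyle\sum_i\alpha_i\le m-p\Bigr\}.
\]
Some profile has $\Psi\le0$ if and only if $\sum_{i\le r-p}q_i\le0$, an empty sum being zero. Unless $\sigma$ is flat, some profile has $\Psi>0$. If instead $X$ and $Y$ are fixed and $s=n$, then $\Gamma$ ranges exactly over the matrices $0\preceq\Gamma\prec I$ of rank at most $k$.

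\item \textbf{Every start.} All trajectories on $\cM$ flatten throughout if and only if $k=1$ and $D=aI_n$ for some $a>0$.

\item \textbf{Every nearby start.} All trajectories from some neighborhood of $A$ in $\cM$ flatten throughout if and only if $D=aI_n$ for some $a>0$. In that case $\|W_0-A\|_\op\le\sqrt2\,a$ suffices, and the constant $\sqrt2$ is optimal when $k\ge n$.

\item \textbf{Eventual sign.} Let $s\ge2$ and $B_0D\ne0$. Let $a_j$ be the largest eigenvalue of $D$ whose eigenspace is not annihilated by $B_0$. Then, for some $c>0$,
\[
e^{2t/a_j}\,\Psi(W(t))\longrightarrow c\;q_j(a_1,\dots,a_s).
\]
For every $W_0$ outside a proper affine subspace of $\cM$, we have $\Psi(W(t))\le0$ for all large $t$.
\end{enumerate}
When the condition in \textup{(ii)} or \textup{(iii)} fails, $\Psi>0$ on a nonempty open subset of the starts in question.
\end{theorem}

\begin{lemma}[Sign test]\label{lem:sign}
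If $\sigma$ is flat then $q=0$, and otherwise $q_1<0<q_r$. Suppose $\alpha_i=\sigma_ig(\sigma_i)$. If $g$ is nondecreasing on the spectrum, then $\Psi\le0$. If $g$ is strictly decreasing there and $\sigma$ is not flat, then $\Psi>0$. In particular $\sum_iq_i>0$ for nonflat $\sigma$.
\end{lemma}

\begin{proof}
As observed in~\cite{bap}, pairing $(i,j)$ with $(j,i)$ gives $\sum_i\sigma_iq_i=0$, and termwise comparison gives $q_i<q_j$ when $\sigma_i>\sigma_j$. This proves the first claim. The others follow from Chebyshev's identity
\[
2\Psi\sum_j\sigma_j=\sum_{i,j}\sigma_i\sigma_j\bigl(g(\sigma_i)-g(\sigma_j)\bigr)(q_i-q_j),
\]
with $g(x)=1/x$ for the last one.
\end{proof}

\paragraph{Interpretation.}
By (i), no condition on $X$ alone guarantees flattening. By (ii) and (iii), a guarantee for all starts requires the least-squares solution to be flat already. Late flattening, in contrast, is typical. It occurs because the largest singular value is the slowest to settle, and it does not mean that the limit is flat.

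\begin{remark}[Isotropic starts]
Suppose $B_0^\top B_0=\tau^2I$ with $\tau>0$, the large-$k$ limit of a Gaussian initialization. Then $\alpha_i=\tau^2/\sigma_i^2$. By Lemma~\ref{lem:sign}, the spectrum initially concentrates unless $D$ is a multiple of the identity.
\end{remark}

\begin{proof}[Proof sketch (Theorem~\ref{thm:flat}). Full proof in Appendix~\ref{app:flat}]
The polytope comes from the Schur--Horn theorem. If $D$ is not scalar, a small perturbation of $A$ in its weakest direction has $\Psi>0$. If $D=aI$, Lemma~\ref{lem:sign} applies with $g(x)=x^{-1}-a^2x^{-3}$, which peaks at $\sqrt3\,a$. The proof of \eqref{eq:envelope} identifies the slowest surviving mode, which gives (iv).
\end{proof}

\subsection{General Measurement Operators}

\noindent\textit{[Flow: $\dot W\in-\Pi\,\partial\|W\|_*$, for arbitrary $\cA$ and all targets $y$.]}

For $W$ of full rank, the rates are now $\alpha_i=u_i^\top\Pi(P(W))v_i$. Remark~2 of~\cite{bap} notes that cross terms obstruct their argument in this setting.

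\begin{theorem}[The Largest Class of Contracting Operators]\label{thm:class}
The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $SS^\top S\in\cS$ for every $S\in\cS$.
\item $P(S)\in\cS$ for every $S\in\cS$.
\item $\|EW\|_*\le\|W\|_*$ for every $W$. That is, $\cA^\dagger y$ minimizes the nuclear norm on $\cM$ for every $y$.
\item Every singular value is nonincreasing along every trajectory.
\item The Frobenius norm is nonincreasing along every trajectory.
\item $\alpha_i\ge0$ for every $i$ and every SVD of every full-rank $W$.
\end{enumerate}
The rates always lie in $[0,1]$ if and only if both $\cS$ and $\cS^\perp$ satisfy \textup{(a)}.
\end{theorem}

\begin{remark}[Examples]
Condition (a) holds for $XW=Y$, for two-sided measurements $XWX'=Y$, and for observation of diagonal blocks or of $W+W^\top$. It fails almost surely for independent Gaussian matrices $S_1,\dots,S_d$ when $1\le d<mn$ and $m,n\ge2$. Indeed, $S_1S_1^\top S_1$ is almost surely nonzero modulo $S_1$, and $S_2,\dots,S_d$ span a uniformly random proper subspace of that quotient.
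\end{remark}

\begin{proof}[Proof sketch. Full proof in Appendix~\ref{app:class}]
By duality, (c) says that $E$ contracts the operator norm, which makes all rates nonnegative. Conversely, Frobenius contraction makes the nuclear norm nondecreasing on the segment from $EW$ to $W$.
\end{proof}

\subsection{Flat-Spectrum Selection under Gaussian Measurements}

\noindent\textit{[Flow: literal Muon \eqref{eq:muon} from $W_0=0$. No projection and no alignment assumption.]}

\begin{theorem}[Muon Selects an Almost Flat Matrix]\label{thm:gauss}
Let $m\ge n$ and $(\cA W)_i=\langle S_i,W\rangle$, where $S_1,\dots,S_d$ have independent $N(0,1)$ entries. For $\kappa>0$ put
\[
\varepsilon=\frac{\sqrt d+\kappa}{\sqrt{mn}},\qquad \zeta=8\sqrt\varepsilon+\frac4n,
\]
and assume $\zeta<1$. With probability at least $1-3e^{-\kappa^2/2}$, the following holds simultaneously for all $y\ne0$, $\beta\in[0,1)$, $\delta\in(0,\varepsilon]$ and $0<\eta\le(1-\beta)\delta^2|y|/(3n\sqrt m)$. There is a first step $N$ with $|\cA W_N-y|\le\delta|y|$, and $W=W_N$ and $T=N\eta$ satisfy:
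\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Flatness.} $\frac1n\sum_{i=1}^n\sigma_i(W)\ge(1-\zeta)\,\sigma_1(W)$.
\item \textbf{Identification.} $\|W/T-P(\cA^*y)\|_F^2\le2\zeta n$.
\item \textbf{Almost minimal operator norm.} $\|W\|_\op\le T\le(1+13\varepsilon)\min_{W'\in\cM}\|W'\|_\op$.
\end{enumerate}
On the same event, every solution of the continuous Muon flow $\dot W\in-\partial\|\cdot\|_*(\nabla L(W))$ from zero first reaches $\cM$ at a finite time $T$, and $W=W(T)$ satisfies \textup{(i)--(iii)}.
\end{theorem}

The target may depend on $\cA$. In particular, the conclusion holds when $y$ consists of measurements of a rank-one matrix.

\begin{proof}[Proof sketch. Full proof in Appendix~\ref{app:gauss}]
The norm $z\mapsto\|\cA^*z\|_*$ is almost Euclidean, so Muon reduces the residual at almost the largest possible speed. The contraction $W/T$ therefore almost maximizes the inner product with $\cA^*y$. Since no nonzero matrix in $\cS$ has many small singular values, $W/T$ must be close to $P(\cA^*y)$.
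\end{proof}

\subsection{Consequences and Interpretations}

\begin{corollary}[Agreement with gradient descent]\label{cor:gd}
Under the conditions of Theorem~\ref{thm:class}, literal Muon satisfies $\Pi W_t=\Pi W_0$ for all $t$. If it converges to an interpolant, the limit is $\cA^\dagger y+\Pi W_0$, as for gradient descent. For $XW=Y$ we also have $\|P(M_t)-P(W_t)\|_F^2\ge\sum_i\alpha_i$.
\end{corollary}

\begin{proof}
Every gradient lies in $\cS$, hence so does $M_t$, and $\Pi P(M_t)=0$ by (b). For $XW=Y$, applying $P_\perp$ to $P(W_t)-P(M_t)$ leaves $P_\perp P(W_t)$, whose squared norm is $\sum_i\alpha_i$.
\end{proof}

Thus, for $XW=Y$, the polar misalignment in \cite[Thm.~2]{bap} can be small only where the projected flow barely moves.

\begin{corollary}[Separation under Gaussian measurements]\label{cor:sep}
Let $m=n\to\infty$ and $1\le d=o(n^2)$. Let $W$ be any output in Theorem~\ref{thm:gauss} with $\kappa=\sqrt n$, and write $\operatorname{er}(W)=\|W\|_*^2/\|W\|_F^2$ for the effective rank. With probability tending to one, uniformly in $y\ne0$,
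\[
\operatorname{er}(W)=(1-o(1))n,\qquad
\operatorname{er}(\cA^\dagger y)=\Bigl(\frac{64}{9\pi^2}+o(1)\Bigr)n,\qquad
\|W\|_*\ge\Bigl(\frac{3\pi}4-o(1)\Bigr)\min_{W'\in\cM}\|W'\|_* .
\]
\end{corollary}

The proof is in Appendix~\ref{app:sep}. Gradient descent from zero, however its steps are rescaled, can reach only the interpolant $\cA^\dagger y$. The corollary therefore proves asymptotic versions of two separations that~\cite{bap} reports experimentally. Since the projected flow converges to the minimum nuclear norm, it also shows that this flow cannot track Muon globally.

\section{Discussion}

\paragraph{What the theorems prove.}
The local identities of~\cite{bap} extend to every trajectory, and their flattening criterion holds from every start only in one rigid geometry. The flow they describe minimizes the nuclear norm, so it does not support a flat-spectrum interpretation of Muon. That interpretation is nevertheless correct for Gaussian sensing with few measurements. There the bias is acquired while the data are being fitted.

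\paragraph{Limitations.}
Theorem~\ref{thm:flat} classifies geometries. It does not give the sign of $\Psi$ at intermediate times for an arbitrary individual start. Theorem~\ref{thm:gauss} assumes zero initialization, full gradients, small steps and exact polar factors. A finite Newton--Schulz iteration can change the bias, as is known in classification~\cite{wu}. Our notion of flatness compares the mean singular value with the largest, so it allows a vanishing fraction of small ones. We report no experiments and make no claim about neural networks.

\paragraph{Open problems.}
We do not know the optimal dependence of $\zeta$ on $d/(mn)$. The limiting spectrum of Muon's interpolant when $d$ is proportional to $mn$ is also unknown to us, as is the analogue of Theorem~\ref{thm:gauss} for matrix completion.

\appendix
\section{Scope Comparison with Earlier Work}\label{app:scope}

\begin{center}\small
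\begin{tabular}{@{}lll@{}}
\toprule
Question & Beneventano et al.~\cite{bap} & This paper\\
\midrule
Hypotheses & Constant rank $r\ge3$, simple spectrum & None (Theorem~\ref{thm:global})\\
Trajectory & Instantaneous rates & Limit, rank collapse, envelope, exact rates\\
Flattening throughout & Open problem & Classified (Theorem~\ref{thm:flat})\\
Contraction & Proved for $XW=Y$ & Exact class of operators (Theorem~\ref{thm:class})\\
Flat spectrum & Minimizer of a potential & Selected in Gaussian sensing (Theorem~\ref{thm:gauss})\\
Nuclear-norm gap & Experimental & Asymptotically at least $3\pi/4$ (Corollary~\ref{cor:sep})\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Main Results}\label{app:proofs}

We use first-order perturbation theory in the following form~\cite[Ch.~II]{kato}. If a symmetric matrix has a right derivative, then so do its ordered eigenvalues. For each eigenspace, these derivatives are the eigenvalues of the compression of the matrix derivative to that eigenspace. Applied to $W^\top W$, this gives $\dot\sigma_i=u^\top\dot Wv$ for some singular pair $(u,v)$ of each positive $\sigma_i$.

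\subsection{Full Proof of Theorem~\ref{thm:global}: Global Dynamics}\label{app:global}

\paragraph{Part (i): Closed dynamics.}
\emph{Step 1: Invariant directions.} Let $v$ be a unit eigenvector of $D$ with $B(t_0)v=0$. The reflection $O=I-2vv^\top$ commutes with $D$. Replacing $B$ by $BO$ therefore replaces $H$ by $OHO$, and maps solutions of \eqref{eq:flow} to solutions. Since $B(t_0)O=B(t_0)$, uniqueness gives $B(t)v=0$ for all $t\ge t_0$.

It follows that $\ker W=\ker D\cap\ker B$ is nondecreasing in time. Rank is lower semicontinuous, so $[0,\infty)$ splits into finitely many intervals $[t_j,t_{j+1})$ on which this kernel is constant. On each interval, restrict to the orthogonal complement of the kernel. There $H\succ0$ and the solution is smooth.

\emph{Step 2: The Sylvester equation.} From $\dot B=-BH^{-1}$ and $B^\top B=H\Gamma H$,
\[
\dot HH+H\dot H=\frac d{dt}B^\top B=-H^{-1}B^\top B-B^\top BH^{-1}=-(\Gamma H+H\Gamma).
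\]
The map $K\mapsto KH+HK$ is injective for $H\succ0$, so $\dot H=-\Gamma$.

\emph{Step 3: Singular values.} Choose the $v_i$ to diagonalize the compression of $\Gamma$ to each eigenspace of $H$, in increasing order of eigenvalue. Then $\dot\sigma_i=-\alpha_i$. Direct differentiation gives $\partial\Rpw/\partial\sigma_i=-2q_i/\rho$, so $\frac d{dt}\Rpw=2\Psi/\rho$. \hfill$\square$

\paragraph{Part (ii): Limit.}
The square root is operator monotone, so $H\succeq D$. Hence $\|W\|_*=\tr H\ge\tr D=\|A\|_*$, with equality only if $H=D$, that is, $B=0$. Proposition~\ref{prop:flow} now gives $W(t)\to A$.

The rows of $B$ lie in $\range H$, and $\sigma_1\le a_1+b$. Therefore, while $b>0$,
\[
\frac d{dt}BB^\top=-2BH^\dagger B^\top\preceq-\frac2{a_1+b}BB^\top,\qquad\text{so}\qquad \dot b\le-\frac b{a_1+b}.
\]
Thus $b$ and $b+a_1\log b+t$ are nonincreasing, which gives the upper bound.

Let $Dv=av$ with $a>0$, and put $f=|Bv|^2=v^\top(H^2-a^2I)v$. For $x>0$ we have $x-a^2/x\le(x^2-a^2)/a$, because $(x^2-a^2)(1/a-1/x)\ge0$. Since $v\in\range D\subseteq\range H$,
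\[
\dot f=-2v^\top(H-a^2H^\dagger)v\ge-2f/a .
\]
This gives the lower bound. The last assertion is Step~1 above. \hfill$\square$

\paragraph{Part (iii): Rank collapse.}
The matrix $H^\dagger D^2H^\dagger$ lies between $0$ and $I$ and has rank at most $s$. Hence $\tr\Gamma\ge r(t)-s$. Integrating the trace of \eqref{eq:closed} gives
\[
\sum_{i>s}T_i=\int_0^\infty(r(t)-s)\,dt\le\int_0^\infty\tr\Gamma\,dt=\|W_0\|_*-\|A\|_* .
\]
Once $r=s$, we have $\ker W=\ker D$, so $B$ vanishes on $\ker D$. If $B_0D=0$, then $BD\equiv0$ by (ii), so $B=0$ from that time on. In this case $H$ agrees with $D$ on $\range D$, so $\tr\Gamma=r-s$ and equality holds. If $B_0D\ne0$, the lower bound in (ii) shows that $B$ never vanishes. \hfill$\square$

\paragraph{Part (iv): Envelope.}
\emph{Step 1: Change of variables.} Put $\Omega=D^{-1}$, $R=(H+D)^{-1}$ and $Z=I-2D^{1/2}RD^{1/2}$. Since $H\succeq D$, we have $0\preceq Z\prec I$. The inverse relation
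\begin{equation}\label{eq:inverse}
H=2D^{1/2}(I-Z)^{-1}D^{1/2}-D
\end{equation}
is increasing in $Z$ for the semidefinite order. Note that $\Omega-R=RH\Omega=\Omega HR$ and $H\Omega^2H=(I-\Gamma)^{-1}$. Hence
\[
\Omega^2-\Omega R-R\Omega=(\Omega-R)^2-R^2=R\,\Gamma(I-\Gamma)^{-1}R .
\]
Together with $\dot R=R\Gamma R$, this gives
\begin{equation}\label{eq:key}
-\dot Z=2D^{1/2}R\,\Gamma\,RD^{1/2},\qquad
\Omega Z+Z\Omega=2D^{1/2}R\,\Gamma(I-\Gamma)^{-1}RD^{1/2}.
\end{equation}

\emph{Step 2: Comparison.} Let $\theta=\|\Gamma\|_\op<1$. Then $(1-\theta)\Gamma(I-\Gamma)^{-1}\preceq\Gamma\preceq\Gamma(I-\Gamma)^{-1}$, so
\begin{equation}\label{eq:ineq}
(1-\theta)(\Omega Z+Z\Omega)\preceq-\dot Z\preceq\Omega Z+Z\Omega .
\end{equation}
Put $\ell(t)=\int_0^t\theta$ and $\tau=t-\ell(t)\ge0$. By \eqref{eq:ineq}, the matrix $J(t)=e^{t\Omega}Z(t)e^{t\Omega}$ is nondecreasing and $e^{\tau\Omega}Z(t)e^{\tau\Omega}$ is nonincreasing. Thus
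\begin{equation}\label{eq:Z}
e^{-t\Omega}Z_0e^{-t\Omega}\preceq Z(t)\preceq e^{-\tau\Omega}Z_0e^{-\tau\Omega}.
\end{equation}
By \eqref{eq:key}, $\Omega Z_0+Z_0\Omega\succeq0$, so $e^{-t\Omega}Z_0e^{-t\Omega}$ is nonincreasing and stays strictly below $I$. Hence $\widehat H$ is well defined and nonincreasing, and \eqref{eq:inverse} gives $\widehat H(t)\preceq H(t)\preceq\widehat H(\tau)$.

\emph{Step 3: The delay.} Differentiating $I-\Gamma=H^{-1}D^2H^{-1}$ yields
\[
\dot\Gamma=-H^{-1}\Gamma(I-\Gamma)-\Gamma(I-\Gamma)H^{-1}.
\]
For a suitable unit top eigenvector $x$ of $\Gamma$, it follows that
\[
\dot\theta=-2\theta(1-\theta)\,x^\top H^{-1}x\le-2\theta(1-\theta)/\|W_0\|_\op .
\]
Dividing by $1-\theta$ and integrating gives $\ell(t)\le\frac12\|W_0\|_\op\log\frac1{1-\theta(0)}$. Since $(1-\theta(0))^{-1}=\|H_0\Omega^2H_0\|_\op=\|W_0\Omega\|_\op^2$, this bound is $\ell_*$. This proves \eqref{eq:envelope}.

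\emph{Step 4: Rank one.} The linear equation $\dot B=-BH(t)^{-1}$ preserves $\rank B=\rank\Gamma$. If this rank is at most one, the left inequality in \eqref{eq:ineq} is an equality, so $H(t)=\widehat H(\tau)$. Also $\theta=\tr\Gamma$, so $\ell(t)=\tr H_0-\tr H(t)$. This is the stated equation for $\tau$. Its right side is strictly increasing in $\tau$, so the solution is unique. \hfill$\square$

\paragraph{Part (v): Exact rates.}
By (ii), restarting time does not affect whether $B_0v=0$, so we may work in the setting of (iv). By \eqref{eq:Z},
\[
Z_0\preceq J(t)\preceq e^{\ell(t)\Omega}Z_0e^{\ell(t)\Omega}.
\]
Thus $J$ is bounded and nondecreasing, and it has a limit $J_\infty\succeq Z_0$. If $Dv=av$, then $Z_0v=0$ is equivalent to $H_0v=av$, and hence to $B_0v=0$. The last display therefore gives
\begin{equation}\label{eq:modes}
B_0v=0\ \Longrightarrow\ J(t)v\equiv0,\qquad\qquad B_0v\ne0\ \Longrightarrow\ v^\top J_\infty v>0 .
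\end{equation}
By \eqref{eq:inverse}, $H-D=e^{-t\Omega}Fe^{-t\Omega}$, where
\[
F=2D^{1/2}J(I-e^{-2t\Omega}J)^{-1}D^{1/2}\longrightarrow2D^{1/2}J_\infty D^{1/2}.
\]
For the unit eigenvector $v$ of $a_i$, we get
\[
v^\top Hv-a_i=e^{-2t/a_i}\bigl(2a_iv^\top J_\infty v+o(1)\bigr),\qquad |(H-D)v|^2=o(e^{-2t/a_i}).
\]
Let $H'$ be the compression of $H$ to $v^\perp$, and let $w$ be the component of $(H-D)v$ in $v^\perp$. Since $a_i$ is simple and $H\to D$, the inverse $(\sigma_iI-H')^{-1}$ exists and is bounded for large $t$. The Schur complement formula gives $\sigma_i=v^\top Hv+w^\top(\sigma_iI-H')^{-1}w$. Hence $e^{2t/a_i}(\sigma_i-a_i)\to2a_iv^\top J_\infty v$, and \eqref{eq:modes} finishes the proof. \hfill$\square$

\subsection{Full Proof of Theorem~\ref{thm:flat}: Flattening Geometries}\label{app:flat}

\paragraph{Part (i): Profiles.}
Complete $u_1,\dots,u_r$ to an orthonormal basis of $\R^m$. By the Schur--Horn theorem~\cite{horn}, the diagonals of a rank-$k$ projector in all such bases form the set $\{x\in[0,1]^m:\sum x_i=k\}$. A vector $\alpha\in[0,1]^r$ extends to such an $x$ exactly when $k-(m-r)\le\sum\alpha_i\le k$. This is the stated polytope.

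The $q_i$ are nondecreasing in $i$. So the minimum of $\sum\alpha_iq_i$ over $\alpha\in[0,1]^r$ with $\sum\alpha_i=h$ is the piecewise linear interpolation of the partial sums of $q$. This function of $h$ is convex and vanishes at $0$. It is therefore nonpositive at some admissible $h$ exactly when it is nonpositive at the least one, $h=\max(r-p,0)$. The constant profile $\alpha_i=k/m$ is admissible, and by Lemma~\ref{lem:sign} it has $\Psi>0$ for nonflat $\sigma$.

Now fix $D\succ0$. Then $I-\Gamma=H^{-1}D^2H^{-1}\succ0$ and $\rank\Gamma=\rank B\le k$. Conversely, given such a $\Gamma$, put $K=(I-\Gamma)^{1/2}$ and $H=K^{-1}(KD^2K)^{1/2}K^{-1}$. Then $HK^2H=D^2$. So $H^2-D^2=H\Gamma H$ is positive semidefinite of rank at most $k$, and equals $B^\top B$ for some $B$ with columns in $\ker X$. \hfill$\square$

\paragraph{Parts (ii) and (iii): Classification.}
\emph{Step 1: $D$ must be a positive multiple of $I$.} Suppose it is not. We find points arbitrarily close to $A$ with $\Psi>0$.
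\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If $s=n$, take $B=\epsilon uv^\top$ for unit vectors with $u\in\ker X$ and $Dv=a_nv$. Then $\Gamma=\frac{\epsilon^2}{a_n^2+\epsilon^2}vv^\top$, and $v^\top\mathcal Qv\to q_n(a_1,\dots,a_n)>0$ as $\epsilon\to0$.
\item If $0<s<n$, put $h=\min(k,n-s)$. Take $B=\epsilon\sum_{i\le h}u_iv_i^\top$ with orthonormal $u_i\in\ker X$, orthonormal $v_i\in\ker D$ and $0<\epsilon<a_s$. The $h$ smallest positive singular values equal $\epsilon$ and have rate $1$. The other rates vanish, so $\Psi=hq_r>0$.
\item If $s=0$, take any small nonflat $W\in\cM$ of rank $\min(k,n)\ge2$. All rates equal $1$, so $\Psi=\sum q_i>0$.
\end{itemize}
Each of these points has the largest rank on $\cM$. The rank is therefore constant nearby, and $\Psi>0$ on a neighborhood.

\emph{Step 2: Nearby starts.} Let $D=aI$ with $a>0$. Then $\alpha_i=1-a^2/\sigma_i^2=\sigma_ig(\sigma_i)$, where
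\[
g(x)=\frac1x-\frac{a^2}{x^3},\qquad g'(x)=\frac{3a^2-x^2}{x^4}.
\]
If $b(0)\le\sqrt2\,a$, all singular values stay in $[a,\sqrt3\,a]$, and Lemma~\ref{lem:sign} gives $\Psi\le0$ for all time. If $k\ge n$, any larger ball contains a $B$ with $n$ distinct singular values above $\sqrt2\,a$. The same lemma gives $\Psi>0$ there. This proves (iii).

\emph{Step 3: All starts.} Keep $D=aI$. If $k=1$, the spectrum is $(x,a,\dots,a)$ with $x\ge a$, so $\Psi=\alpha_1q_1\le0$. If $k\ge2$ and $n=2$, Step~2 supplies a point with $\Psi>0$. If $k\ge2$ and $n\ge3$, the spectrum $(x,2a,a,\dots,a)$ occurs on $\cM$ for every $x\ge2a$. As $x\to\infty$ we have $q_1/\rho\to0$ and $q_2/\rho\to(n-2)/(3a)$. Since $\alpha_2=3/4$ and $\alpha_i=0$ for $i>2$, we get $\Psi>0$ for large $x$. Here $\Psi$ is continuous on all of $\cM$, so the failure occurs on an open set. \hfill$\square$

\paragraph{Part (iv): Eventual sign.}
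By Theorem~\ref{thm:global}(ii) and (iii), we may restart after the rank collapse and assume $D\succ0$, without changing $a=a_j$. Let $F_a$ be the eigenprojector of $D$ for $a$. By \eqref{eq:modes}, $J(t)$ annihilates the eigenspaces with larger eigenvalues. On the remaining eigenspaces, $e^{t(I/a-\Omega)}$ tends to $F_a$. Hence
\[
e^{2t/a}Z(t)=e^{t(I/a-\Omega)}J(t)e^{t(I/a-\Omega)}\longrightarrow Z_\infty:=F_aJ_\infty F_a,
\]
and $\tr Z_\infty>0$ by \eqref{eq:modes}. In the second identity of \eqref{eq:key} we have $R\to\Omega/2$ and $\Gamma\to0$. It follows that $e^{2t/a}\Gamma\to4Z_\infty$. By continuity of $\mathcal Q$,
\[
e^{2t/a}\Psi=\tr(e^{2t/a}\Gamma\mathcal Q)\longrightarrow4\tr(Z_\infty)\,q_j(a_1,\dots,a_s).
\]
Outside the proper affine subspace $\{B_0F_{a_1}=0\}$ we may take $j=1$. If $(a_1,\dots,a_s)$ is not flat, the limit is then negative by Lemma~\ref{lem:sign}. If it is flat, Step~2 applies to the restricted flow as soon as $b(t)\le\sqrt2\,a_1$. \hfill$\square$

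\subsection{Full Proof of Theorem~\ref{thm:class}: General Operators}\label{app:class}

\paragraph{Step 1: (a) and (b) are equivalent.}
Write a nonzero $S\in\cS$ as $\sum_{j\le h}c_jQ_j$, where $c_1>\dots>c_h>0$ are its distinct positive singular values and the $Q_j$ are the corresponding partial isometries. Then $P(S)=\sum Q_j$ and $SS^\top S=\sum c_j^3Q_j$. It suffices to show that either condition puts every $Q_j$ in $\cS$. We use induction on $h$. Under (a), repeated cubing of $S/c_1$ converges to $Q_1$, so $Q_1\in\cS$, and induction applies to $S-c_1Q_1$. Under (b), induction applied to $S-c_hP(S)$ gives $Q_1,\dots,Q_{h-1}\in\cS$, and $Q_h=P(S)-\sum_{j<h}Q_j$.

\paragraph{Step 2: (b) and (c) are equivalent.}
Under (b),
\[
\|EW\|_*=\langle P(EW),EW\rangle=\langle P(EW),W\rangle\le\|W\|_* .
\]
Under (c), the self-adjoint map $E$ also contracts the dual norm $\|\cdot\|_\op$. For $S\in\cS$ we then have $\|EP(S)\|_\op\le1$ and $\langle EP(S),S\rangle=\|S\|_*$, so $EP(S)\in\partial\|S\|_*$. By \eqref{eq:watson}, $\|EP(S)\|_F\ge\|P(S)\|_F$. Since $E$ is an orthogonal projector, $P(S)\in\cS$.

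\paragraph{Step 3: (c) implies (d), (e) and (f).}
Let $Q\in\partial\|W\|_*$, and let $(u,v)$ be a singular pair of $W$ for a positive singular value. Then $Qv=u$, so
\[
u^\top(\Pi Q)v=1-u^\top(EQ)v\ge1-\|EQ\|_\op\ge0 .
\]
This gives (f). It also shows that along a trajectory each Lipschitz function $\sigma_i$ has nonpositive right derivative wherever it is positive. This gives (d), and hence (e).

\paragraph{Step 4: Each of (e) and (f) implies (c).}
For $W$ of full rank, $\langle\Pi W,P(W)\rangle=\sum\sigma_i\alpha_i$ is the initial value of $-\frac12\frac d{dt}\|W\|_F^2$ on the trajectory from $W$. Either condition makes it nonnegative. Fix such a $W$ and put $W_\lambda=EW+\lambda\Pi W$. Some maximal minor is a nonzero polynomial in $\lambda$, so $W_\lambda$ has full rank for all but finitely many $\lambda$. For the remaining $\lambda>0$,
\[
\frac d{d\lambda}\|W_\lambda\|_*=\lambda^{-1}\langle P(W_\lambda),\Pi W_\lambda\rangle\ge0 .
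\]
Hence $\|EW\|_*\le\|W\|_*$. By density this holds for all $W$.

Finally, exchanging $\cS$ and $\cS^\perp$ replaces $\alpha_i$ by $1-\alpha_i$. The last assertion follows by applying the equivalence of (a) and (f) to both spaces. \hfill$\square$

\subsection{Full Proof of Theorem~\ref{thm:gauss}: Flat-Spectrum Selection}\label{app:gauss}

\begin{lemma}[Gordon~\cite{gordon}, with Gaussian concentration]\label{lem:gordon}
Let $\|\cdot\|$ be a norm on a Euclidean space with $\|x\|\le c|x|$. Let $S,S_1,\dots,S_d$ be independent standard Gaussian vectors in that space. Then
\[
\EE\min_{|z|=1}\Bigl\|\sum z_iS_i\Bigr\|\ge\EE\|S\|-c\sqrt d,\qquad
\EE\max_{|z|=1}\Bigl\|\sum z_iS_i\Bigr\|\le\EE\|S\|+c\sqrt d .
\]
The minimum and maximum are $c$-Lipschitz in $(S_1,\dots,S_d)$. Each therefore deviates from its mean by more than $c\kappa$, in a given direction, with probability at most $e^{-\kappa^2/2}$.
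\end{lemma}

\paragraph{Step 1: The random event.}
Since $\zeta<1$, we have $n\ge5$ and $\varepsilon<1/64$. Let $S$ be a standard Gaussian $m\times n$ matrix, and put
\[
\mu=\EE\|S\|_*,\qquad \xi=\sqrt n(\sqrt d+\kappa)=\varepsilon n\sqrt m,\qquad \mu_\pm=\mu\pm\xi,\qquad j=\lceil n\sqrt{14\varepsilon}\rceil+1 .
\]
Then $2j\le\zeta n<n$. The value $\sigma_l(S)$ is at least the smallest singular value of the first $l$ columns of $S$. Lemma~\ref{lem:gordon} for the Euclidean norm on $\R^m$ has the standard sharp form $\EE\sigma_{\min}\ge\sqrt m-\sqrt l$ for an $m\times l$ Gaussian matrix, also due to Gordon. Hence
\[
\EE\sigma_l(S)\ge\sqrt m\bigl(1-\sqrt{l/n}\bigr)\ge\sqrt m\,\frac{n-l}{2n}.
\]
Summing over $l$, and using $\|S\|_*\le\sqrt n\|S\|_F$ for the upper bound, gives
\begin{equation}\label{eq:mu}
\frac{n\sqrt m}5\le\mu\le n\sqrt m,\qquad
\EE\sum_{l>n-j}\sigma_l(S)\ge\frac{\sqrt m\,j(j-1)}{4n}>\frac72\xi .
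\end{equation}
In particular $\xi\le5\varepsilon\mu$. Apply Lemma~\ref{lem:gordon} with $c=\sqrt n$ three times: to the minimum and the maximum of the nuclear norm, and to the maximum of the Ky Fan norm $\sum_{l\le n-j}\sigma_l$. With probability at least $1-3e^{-\kappa^2/2}$, every unit $z\in\R^d$ satisfies
\begin{equation}\label{eq:event}
\mu_-\le\|\cA^*z\|_*\le\mu_+,\qquad \sum_{l>n-j}\sigma_l(\cA^*z)>\frac72\xi-2\xi=\frac32\xi .
\end{equation}
The rest of the proof is deterministic. By \eqref{eq:event}, $\cA$ is onto, and by duality
\begin{equation}\label{eq:dual}
|\cA Q|\le\mu_+\|Q\|_\op\qquad\text{for all }Q.
\end{equation}

\paragraph{Step 2: Decrease of the residual.}
Let $z_t=y-\cA W_t$ and $\bar z_t=\sum_{i=0}^t\beta^iz_{t-i}\big/\sum_{i=0}^t\beta^i$. The polar map is odd and ignores positive scalars. So $z_{t+1}=z_t-\eta h_t$ with $h_t=\cA P(\cA^*\bar z_t)$, and
\[
|h_t|\le\mu_+,\qquad\langle h_t,\bar z_t\rangle=\|\cA^*\bar z_t\|_*\ge\mu_-|\bar z_t| .
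\]
The truncated geometric weights have mean lag at most $\beta/(1-\beta)$, so $|z_t-\bar z_t|\le\eta\mu_+\beta/(1-\beta)$. Consequently $\langle h_t,z_t\rangle\ge\mu_-|z_t|-2\eta\mu_+^2\beta/(1-\beta)$, and
\[
|z_{t+1}|^2\le|z_t|^2-2\eta\mu_-|z_t|+\frac{4\eta^2\mu_+^2}{1-\beta}.
\]
Since $\xi\le5\mu/64$, we have $\mu_-/(2\mu_+^2)\ge1/(3\mu)\ge1/(3n\sqrt m)$. The step-size condition thus gives $2\eta\mu_+^2/(1-\beta)\le\delta^2\mu_-|y|$. Now use $\sqrt{x^2+h}\le x+h/(2x)$. Whenever $|z_t|>\delta|y|$,
\[
|z_{t+1}|\le|z_t|-\eta\mu_-+\frac{2\eta^2\mu_+^2}{(1-\beta)|z_t|}\le|z_t|-(1-\delta)\eta\mu_- .
\]
So $N$ is finite. Put $G=\cA^*y/|y|$. Summing the last inequality gives
\begin{equation}\label{eq:progress}
(1-\delta)\mu_-T\le|y|-|z_N|\le\frac{\langle y,y-z_N\rangle}{|y|}=\langle G,W\rangle,\qquad\|W\|_\op\le T,
\end{equation}
where the second bound holds because each step has operator norm at most $\eta$.

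For the continuous flow, $\|\dot W\|_\op\le1$ and $\frac d{dt}|z|=-\|\cA^*z\|_*/|z|\le-\mu_-$ almost everywhere while $z\ne0$. So it reaches $\cM$ at a finite time $T$, and \eqref{eq:progress} holds with $\delta=0$ and zero final residual.

\paragraph{Step 3: Flatness and identification.}
Let $Q=W/T$, so that $\|Q\|_\op\le1$. Take an SVD $G=\sum_{l\le n}g_lu_lv_l^\top$ with $g_1\ge\dots\ge g_n\ge0$. Put $x_l=1-u_l^\top Qv_l$ if $g_l>0$, and $x_l=1$ otherwise. Then $x_l\in[0,2]$ and $\langle Q,P(G)\rangle=n-\sum x_l$. By \eqref{eq:mu}, \eqref{eq:event} and \eqref{eq:progress},
\[
\sum_lg_lx_l=\|G\|_*-\langle G,Q\rangle\le\mu_+-(1-\delta)\mu_-\le2\xi+\delta\mu\le3\xi .
\]
If $\sum x_l\ge2j$, the left side would be at least $2\sum_{l>n-j}g_l$, which exceeds $3\xi$ by \eqref{eq:event}. Hence $\sum x_l<2j\le\zeta n$. It follows that
\[
\|Q\|_*\ge\langle Q,P(G)\rangle\ge(1-\zeta)n,\qquad
\|Q-P(G)\|_F^2\le2n-2\langle Q,P(G)\rangle\le2\zeta n .
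\]
Since $\sigma_1(W)\le T$, these are (i) and (ii).

\paragraph{Step 4: Operator norm.}
By \eqref{eq:dual}, every $W'\in\cM$ has $\|W'\|_\op\ge|y|/\mu_+$. By \eqref{eq:progress}, $T\le|y|/((1-\delta)\mu_-)$. The ratio of these bounds is at most
\[
\frac{1+5\varepsilon}{(1-\varepsilon)(1-5\varepsilon)}\le1+\frac{11\varepsilon}{1-6\varepsilon}\le1+13\varepsilon ,
\]
which proves (iii). \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:sep}: Separation}\label{app:sep}

Here $\varepsilon,\zeta\to0$. Theorem~\ref{thm:gauss}(i) gives $n\ge\operatorname{er}(W)\ge\|W\|_*/\|W\|_\op\ge(1-\zeta)n$.

By the quarter-circle law~\cite{mp}, the empirical distribution of the values $\sigma_l(S)/\sqrt n$ converges in probability to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. Its expected second moment is one, so the expected means converge as well. Thus $\mu=(8/(3\pi)+o(1))n^{3/2}$. Also $\EE\|S\|_F=(1+o(1))n$. Apply Lemma~\ref{lem:gordon} to both norms. With probability tending to one, uniformly over unit $z$,
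\[
\|\cA^*z\|_*=\Bigl(\frac8{3\pi}+o(1)\Bigr)n^{3/2},\qquad\|\cA^*z\|_F=(1+o(1))n .
\]
Since $\cA^\dagger y\in\range\cA^*$, the second claim follows.

Fix $\gamma\in(0,1)$. The quarter-circle law gives $c_0>0$ such that $\EE\sigma_l(S)\ge(2-\gamma)\sqrt n$ for $l=\lceil c_0n\rceil$ and all large $n$. Apply Lemma~\ref{lem:gordon} to the norm $l^{-1}\sum_{i\le l}\sigma_i$, which is at most $\|\cdot\|_\op$ and at most $l^{-1/2}\|\cdot\|_F$. With probability tending to one, $\|\cA^*z\|_\op\ge(2-\gamma-o(1))\sqrt n\,|z|$ for all $z$. By norm duality,
\[
\min_{W'\in\cM}\|W'\|_*=\max_{\|\cA^*z\|_\op\le1}\langle y,z\rangle\le\frac{|y|}{(2-\gamma-o(1))\sqrt n}.
\]
On the other hand, \eqref{eq:dual} gives $\|W\|_\op\ge(1-\delta)|y|/\mu_+$. Therefore
\[
\|W\|_*\ge(1-\zeta)n\,\|W\|_\op\ge\Bigl(\frac{3\pi}8-o(1)\Bigr)\frac{|y|}{\sqrt n}.
\]
Divide the two bounds and let $\gamma\to0$. \hfill$\square$

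\end{document}
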